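# Online Task Assignment for Cooperative Edge Inferences: A Short Analysis and One Exception

Claude

*Autonomous unpublished manuscript*

***Abstract*—The online task assignment (OTA) algorithm of Li, Prasad, and Iosifidis distributes inference tasks among edge nodes under long-term energy balance constraints. Its main guarantee gives rates for the regret and the constraint violation in terms of a parameter $\theta\in[0,1)$. This article gives a short, self-contained analysis in the original setting: concave utilities and convex constraints with bounded values and gradients, and a benchmark that is feasible in every slot. Both rates are read off from a single inequality. We prove the stated violation rate for every $\theta$. We prove the stated regret rate, and improve it to $\mathcal O(\sqrt{T\log T})$, whenever $\theta>1/2$ or at least one energy imbalance threshold is positive. The constants depend logarithmically on the first nonzero gradient. In the only remaining case, where all thresholds are zero and $\theta\le1/2$, the stated regret rate is false: a two-node network can suffer regret $\Omega(T^{3/4})$ for infinitely many horizons $T$.**

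***Index Terms*—Edge inferences, long-term constraints, online learning, regret analysis.**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $f_t,\ g_t$ | Utility and constraint vector of slot $t$ |
| $x_t,\ z_t,\ \lambda_t$ | Applied assignment, prescient assignment, and multipliers |
| $\ell_t,\ h_t$ | Lagrangian loss and squared $\ell_\infty$ norm of its gradient |
| $\psi,\ \sigma_{1:t}$ | Entropic regularizer and its weight |
| $\delta_t,\ \phi_t$ | Dual learning rate and increment of its inverse |
| $Q_t$ | Positive part of the accumulated prescient constraint values |
| $\theta,\ \vartheta$ | Tuning parameter and $\max\{\theta,1/2\}$ |

## I. INTRODUCTION

Small edge devices can improve their inferences by passing tasks to neighbors with spare capacity or better models. A controller that organizes this exchange must act before it knows the loads and channel conditions, and it should not drain some batteries for the benefit of others. Li, Prasad, and Iosifidis [1] cast this as online convex optimization (OCO) with long-term constraints and propose the OTA algorithm for it.

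### A. Background and Motivation

The main result of [1], its Lemma 1, states that the regret and the constraint violation of OTA satisfy

$$\mathcal R_T=\mathcal O\big(T^{(3-\vartheta)/4}\big),\qquad \mathcal V_T=\mathcal O\big(T^{(1+\vartheta)/2}\big),\qquad \vartheta=\max\{\theta,1/2\}.\tag{1}$$

For $\theta\le1/2$, these rates are $T^{5/8}$ and $T^{3/4}$. We take the exponents from the end of the proof in [1], since the lemma prints them without parentheses.

That proof adapts a theorem of Anderson, Iosifidis, and Leith [2] and then resolves a circular dependence. The regret bound depends on the size of the multipliers, whose size depends on the regret bound. The proof therefore assigns an unknown growth exponent to the multipliers, solves for it, and substitutes it back.

Two of its steps also need attention. It takes the dual learning rate to be $\mathcal O(T^{-1/2})$, which can fail when the constraint values are small. It also estimates the regularization weight with first powers of the gradient norms, although the algorithm is defined with squares. With squares, the same calculation gives only $T^{3/4}$ regret at $\theta=1/2$.

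### B. Methodology and Contributions

We avoid the circularity by keeping a term that the earlier proofs discard. Let $\Lambda_T^2=\sum_{t\le T}\|\lambda_t\|^2$. The primal regularizer adds a multiple of $\Lambda_T$ to the regret, while the decrease of the dual learning rate subtracts a multiple of $\Lambda_T^2/\sqrt T$. The net effect is $\mathcal O(\sqrt T)$ for every value of $\Lambda_T$, so the growth rate of the multipliers never has to be found.

Under the convexity, boundedness, and feasibility assumptions of Section IV, our contributions are as follows.

1) We prove the violation bound in (1) for all $\theta$. We prove $\mathcal R_T=\mathcal O(\sqrt{T\log T})$, which implies the regret bound in (1), when $\theta>1/2$ or some energy threshold is positive. The proof invokes no regret theorem.
2) We show that the regret bound in (1) is false when all thresholds are zero and $\theta\le1/2$. Thus, the cases of (1) that we prove are exactly those in which it holds.
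3) We give a one-term change of the dual learning rate that removes this exception.

*1) Article Organization:* Section II reviews earlier work. Sections III and IV recall the model and the benchmark. Section V presents OTA and states the results, and Section VI concludes. The proofs are in the Appendix.

## II. RELATED WORK

### A. Lazy Lagrangians

The closest analysis is that of [2], which introduced the primal-dual scheme behind OTA. We borrow three ideas from it: analyzing prescient actions, transferring the result to the applied actions, and bounding the violation through $-\mathcal R_T=\mathcal O(T)$. Its rate theorem (Theorem 2 of the arXiv version) is stated for prediction errors of constant size. That hypothesis forces the dual rate to decay and has no counterpart in the statement of [1]. Our proof dispenses with the dual regret theorem and the fixed-point calculation on which [2] relies.

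### B. Control of the Multipliers

Cancelling squared multipliers against a quadratic penalty goes back to Mahdavi, Jin, and Yang [3], and Jenatton, Huang, and Archambeau [4] use it with time-varying steps. Sinha and Vaze [5] obtain $\mathcal O(\sqrt T)$ regret and $\mathcal O(\sqrt T\log T)$ violation from one inequality for an exponential potential, and Sarkar and Sinha [6] give an anytime version. Yu, Lee, and Lee [7] add a term to the dual update specifically to offset the analogue of $\Lambda_T$.

The algorithms of [5]–[7] have better violation bounds than (1), but their analyses do not cover OTA. Our observation is that OTA already contains an offsetting term.

### C. OCO Tools

The primal step of OTA is a scale-free Follow-The-Regularized-Leader (FTRL) update of the kind studied by Orabona and Pál [8]. The be-the-leader argument [9, Lemma 3.1], stability through strong convexity, and the negative term created by a growing regularizer are standard in FTRL analysis [10], [11]. The dual calculation is a quadratic drift argument [12]. We derive the few lines that we need from each.

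## III. SYSTEM MODEL

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The symbol $[\cdot]_+$ denotes the componentwise positive part, and $a_{1:t}=\sum_{\tau=1}^ta_\tau$.

### B. Network and Node Model

We use the model of [1]. There are $I$ nodes joined by two-way links. The set $\mathcal I_i^-$ contains the neighbors of node $i$, and $\mathcal I_i=\mathcal I_i^-\cup\{i\}$. In slot $t$, node $i$ creates $\beta_{it}$ tasks, each with $s_{it}$ bytes and $p_{it}$ cycles. It computes at speed $H_{it}$ and spends energy $e^c_{it}$ per cycle. Link $(i,j)$ has capacity $C_{ijt}$ and costs energy $e^x_{ijt}$ per byte. Node $j$ executes the tasks of node $i$ with accuracy $a_{ijt}$.

### C. Task Assignment and Performance Metrics

An assignment specifies the fraction $x_{ij}$ of the tasks of $i$ that $j$ executes. It belongs to

$$\mathcal X=\Big\{x\succeq0:\ \textstyle\sum_{j\in\mathcal I_i}x_{ij}=1\ \text{for all } i\Big\}$$

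and has at most $I^2$ coordinates. The accuracy reward, the delay, and the energy of node $i$ are

$$\begin{aligned}
u_t(x)&=\sum_i\sum_{j\in\mathcal I_i}a_{ijt}\beta_{it}\log(1+x_{ij}),\\
d_t(x)&=\sum_i\beta_{it}\Big(\sum_{j\in\mathcal I_i^-}\frac{s_{it}x_{ij}}{C_{ijt}}+\sum_{j\in\mathcal I_i}\frac{p_{it}x_{ij}}{H_{jt}}\Big),\\
v_{it}(x)&=\sum_{j\in\mathcal I_i^-}e^x_{ijt}s_{it}\beta_{it}x_{ij}+\sum_{j\in\mathcal I_i}e^c_{it}p_{jt}\beta_{jt}x_{ji}.
\end{aligned}$$

The utility is $f_t=\gamma_1u_t-\gamma_2d_t-\gamma_3\sum_iv_{it}$, with priorities $\gamma_1,\gamma_2,\gamma_3\ge0$.

## IV. PROBLEM STATEMENT AND BENCHMARK

Each pair of neighbors contributes two components to the constraint vector $g_t$, with thresholds $\varepsilon_{ij},\varepsilon_{ji}\ge0$:

$$g_t^{(i,j)}=v_{it}-v_{jt}-\varepsilon_{ij},\qquad g_t^{(j,i)}=v_{jt}-v_{it}-\varepsilon_{ji}.\tag{2}$$

The controller chooses $x_t$ and then observes $f_t$ and $g_t$. The benchmark $x^\star$ maximizes $f_{1:T}$ over $\mathcal X_T=\{x\in\mathcal X:g_t(x)\preceq0\text{ for all }t\le T\}$. Performance is measured by

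$$\mathcal R_T=\sum_{t=1}^T\big(f_t(x^\star)-f_t(x_t)\big),\qquad \mathcal V_T=\Big\|\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+\Big\|.$$

Our upper bounds apply to any sequence of differentiable functions with the following properties, which are the standing assumptions of [1].

**A1.** Each $f_t$ is concave and each component of $g_t$ is convex. On $\mathcal X$, we have $|f_t|\le F$, $\|g_t\|\le G$, $\|\nabla f_t\|\le L$, and $\|\nabla g_t\|\le L$.

**A2.** The set $\mathcal X_T$ is nonempty.

The model of Section III satisfies A1 when its parameters are bounded and its capacities are bounded away from zero.

## V. OTA POLICY

### A. Learning Algorithm

Fix $\sigma,\delta>0$ and $\theta\in[0,1)$. The entropic regularizer

$$\psi(x)=\tfrac12\Big(I\log I+\sum_i\sum_{j\in\mathcal I_i}x_{ij}\log x_{ij}\Big)$$

satisfies $0\le\psi\le\Psi:=\frac12I\log I$ on $\mathcal X$. With $c_t=-\nabla f_t(x_t)$, define

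$$\ell_t(x)=c_t^\top x+\lambda_t^\top g_t(x),\qquad h_t=\|\nabla\ell_t(x_t)\|_\infty^2,\qquad \sigma_{1:t}=\sigma\sqrt{h_{1:t}},$$

and let $\Phi_t=\ell_{1:t}+\sigma_{1:t}\psi$, with $\Phi_0=0$. The minus sign in $c_t$ is missing in [1]. It is needed because $f_t$ is maximized while the update minimizes.

**Algorithm 1 (OTA).** Choose $x_1\in\mathcal X$ and $\lambda_1\succeq0$. In each slot $t\ge1$, apply $x_t$, observe $f_t$ and $g_t$, and set

$$x_{t+1}=z_t=\arg\min_{x\in\mathcal X}\Phi_t(x),\qquad \lambda_{t+1}=\delta_tQ_t,\tag{3}$$

where

$$Q_t=\Big[\sum_{\tau=1}^tg_\tau(z_\tau)\Big]_+,\qquad S_t=\sum_{\tau=1}^t\|g_\tau(z_\tau)\|^2,\qquad \delta_t=\frac{\delta}{\max\{\sqrt{S_t},\,t^\theta\}}.$$

These are updates (18)–(20) of [1]. The problems that define $z_t$ and $x_{t+1}$ there are identical, and $\delta_tQ_t$ maximizes the dual objective $\lambda^\top\sum_{\tau\le t}g_\tau(z_\tau)-\|\lambda\|^2/(2\delta_t)$ over $\lambda\succeq0$. For $t\ge2$, we write $\phi_t=1/\delta_t-1/\delta_{t-1}\ge0$.

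We take $h_1>0$, so that the minimizer in (3) is unique. This loses no generality. While $h_{1:t}=0$, the point $x_1$ minimizes $\Phi_t$ and the controller keeps it. The first nonzero $h_t$ then plays the role of $h_1$.

### B. Performance Analysis and Implementation Aspects

**Theorem 1.** *Under A1 and A2, OTA has the following guarantees for every $\theta\in[0,1)$.*

*(a) $\mathcal V_T=\mathcal O(T^{(1+\vartheta)/2})$.*

*(b) $\mathcal R_T=\mathcal O(\sqrt{T\log T})$, provided that $\theta>1/2$ or that $\|g_t(z_t)\|\ge\eta$ for some $\eta>0$ and all $t$.*

*The constants depend only on $I,F,G,L,\sigma,\delta,\theta,\|\lambda_1\|$, on $\eta$ where it is used, and logarithmically on $1/h_1$.*

The two components in (2) add up to $-(\varepsilon_{ij}+\varepsilon_{ji})$, so $\|g_t(x)\|\ge(\varepsilon_{ij}+\varepsilon_{ji})/\sqrt2$ for every $x$. Hence, one positive threshold anywhere in the network is enough for (b). Since $(3-\vartheta)/4>1/2$, Theorem 1 proves (1) except for the regret bound with zero thresholds and $\theta\le1/2$. In that case, the bound is false.

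**Proposition 1.** *Let $\theta\le1/2$ and $\sigma,\delta>0$. There is a two-node instance of the model, with zero thresholds and satisfying A1 and A2, on which OTA with uniform $x_1$ and $\lambda_1=0$ has $\mathcal R_T\ge cT^{3/4}$ for some $c>0$ and infinitely many $T$.*

An implementation can remove the exception by using $t+S_t$ in place of $S_t$. This is the same as running OTA with one extra constraint that is identically $-1$ and has zero initial multiplier. Theorem 1(b) then applies with $\eta=1$ for all thresholds and all $\theta$.

## VI. CONCLUSION

The decrease of OTA's dual learning rate pays for the regularization that large multipliers cause. Keeping this term gives a short proof of the guarantee of [1], with a better regret rate, whenever $\theta>1/2$ or some threshold is positive. With zero thresholds and $\theta\le1/2$, the learning rate can stall, and only the violation bound survives. We do not know whether the logarithm in Theorem 1(b) is necessary.

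## APPENDIX

### A. Proof of Theorem 1

Let $T\ge2$ and $\Lambda_T^2=\sum_{t=1}^T\|\lambda_t\|^2$. Cauchy–Schwarz gives $\|Q_t\|\le\sqrt{tS_t}$, so $\|\lambda_{t+1}\|\le\delta\sqrt t$. Also, $\sqrt{h_t}\le L(1+\|\lambda_t\|)$. Therefore,

$$\Lambda_T=\mathcal O(T),\qquad \sqrt{h_{1:T}}\le L\big(\sqrt T+\Lambda_T\big).\tag{4}$$

*1) The Assignments Move Slowly:* Let $\Delta_t=\|x_t-z_t\|$ and $\rho_t=h_t/h_{1:t}$. Since $(u\log u)''\ge1$ on $(0,1]$, the function $\Phi_t$ is $(\sigma_{1:t}/2)$-strongly convex. As $z_t$ minimizes $\Phi_t$ and $x_t$ minimizes $\Phi_{t-1}$,

$$\frac{\sigma_{1:t}}4\Delta_t^2\le\Phi_t(x_t)-\Phi_t(z_t)\le\ell_t(x_t)-\ell_t(z_t)+\Psi\sigma_t\le I\sqrt{h_t}\,\Delta_t+\Psi\sigma_t.$$

The last step uses the convexity of $\ell_t$. Divide by $\sigma_{1:t}$ and use $\sigma_t/\sigma_{1:t}=1-\sqrt{1-\rho_t}\le\rho_t$. Solving the quadratic inequality gives

$$\Delta_t\le\big(4I/\sigma+2\sqrt\Psi\big)\sqrt{\rho_t}.$$

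For $t\ge2$, we have $\rho_t\le\log(h_{1:t}/h_{1:t-1})$. Thus, $\rho_{1:T}\le1+\log(h_{1:T}/h_1)=\mathcal O(\log T)$ by (4), and Cauchy–Schwarz yields

$$\Delta_{1:T}=\mathcal O\big(\sqrt{T\log T}\big).\tag{5}$$

*2) One Inequality for Both Metrics:* Since $\sigma_t\psi\ge0$, we have $\ell_t(z_t)\le\Phi_t(z_t)-\Phi_{t-1}(z_t)\le\min\Phi_t-\min\Phi_{t-1}$. Summing and using $g_t(x^\star)\preceq0$,

$$\sum_{t=1}^T\ell_t(z_t)\le\Phi_T(x^\star)\le c_{1:T}^\top x^\star+\Psi\sigma_{1:T}.$$

Concavity gives $f_t(x^\star)-f_t(x_t)\le c_t^\top(z_t-x^\star)+L\Delta_t$, and so

$$\mathcal R_T+\sum_{t=1}^T\lambda_t^\top g_t(z_t)\le\Psi\sigma_{1:T}+L\Delta_{1:T}.\tag{6}$$

On the dual side, let $t\ge2$. We have $\|Q_t\|\le\|Q_{t-1}+g_t(z_t)\|$, because $[u+v]_+\le|[u]_++v|$ for real $u,v$. We also have $\delta_{t-1}=\delta_t+\phi_t\delta_t\delta_{t-1}\ge\delta_t+\phi_t\delta_t^2$. With (3), these two facts give

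$$\frac{\delta_t}2\|Q_t\|^2+\frac{\phi_t}2\|\lambda_{t+1}\|^2\le\frac{\delta_{t-1}}2\|Q_t\|^2\le\frac{\delta_{t-1}}2\|Q_{t-1}\|^2+\lambda_t^\top g_t(z_t)+\frac{G^2}2\delta_{t-1}.$$

Sum over $t=2,\dots,T$ and add (6). The terms $\lambda_t^\top g_t(z_t)$ with $t\ge2$ cancel, and slot 1 contributes $\mathcal O(1)$. With $a=\sigma\Psi L$, (4) and (5) give

$$\boxed{\ \mathcal R_T+\frac{\delta_T}2\|Q_T\|^2+\frac12\sum_{t=2}^T\phi_t\|\lambda_{t+1}\|^2\le a\Lambda_T+\frac{G^2}2\delta_{1:T}+\mathcal O\big(\sqrt{T\log T}\big).\ }\tag{7}$$

*3) Constraint Violation:* The right side of (7) is $\mathcal O(T)$, by (4) and $\delta_t\le\delta$. Since $\mathcal R_T\ge-2FT$ and $1/\delta_T=\mathcal O(T^\vartheta)$, we get $\|Q_T\|^2=\mathcal O(T^{1+\vartheta})$. Now $\mathcal V_T\le\|Q_T\|+L\Delta_{1:T}$, and (5) proves (a).

*4) Regret:* Under either hypothesis of (b), $\delta_t=\mathcal O(t^{-1/2})$, so $\delta_{1:T}=\mathcal O(\sqrt T)$. Moreover, there are constants $\kappa>0$ and $t_0\ge2$ such that

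$$\phi_t\ge\kappa/\sqrt t\qquad\text{for }t\ge t_0.\tag{8}$$

To see this, consider the two arguments of $\delta/\delta_t=\max\{\sqrt{S_t},t^\theta\}$. In slot $t$, the first grows by at least $\eta^2/(2G\sqrt t)$ if $\|g_t(z_t)\|\ge\eta$. The second grows by at least $1/(2\sqrt t)$ if $\theta\ge1/2$.

- For $\theta>1/2$, the second is eventually the maximum, since $S_t\le G^2t$.
- For $\theta<1/2$, the first is eventually the maximum, since $S_t\ge\eta^2t$.
- For $\theta=1/2$, both growth bounds hold, and the maximum grows by at least the smaller one.

By (8), for $T\ge t_0$ the sum in (7) is at least $\kappa(\Lambda_T^2-\Lambda_{t_0}^2)/\sqrt T$, where $\Lambda_{t_0}=\mathcal O(1)$. Consequently,

$$\mathcal R_T\le a\Lambda_T-\frac{\kappa\Lambda_T^2}{2\sqrt T}+\mathcal O\big(\sqrt{T\log T}\big)\le\frac{a^2\sqrt T}{2\kappa}+\mathcal O\big(\sqrt{T\log T}\big).$$

This proves (b). ∎

### B. Proof of Proposition 1

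The instance raises and then lowers a multiplier while $\delta_t$ is almost constant. This inflates $\sigma_{1:t}$, after which OTA reacts slowly to a change in delay.

*1) The Network:* Take two linked nodes, zero thresholds, and $(\gamma_1,\gamma_2,\gamma_3)=(0,1,0)$. Let $K=1+8\delta$ and

$$\beta_{it}=s_{it}=p_{it}=1,\qquad e^c_{it}=3,\qquad e^x_{21t}=6,\qquad e^x_{12t}=6+2b_t,$$

$$H_{2t}=C_{21t}=1,\qquad 1/H_{1t}=K+2,\qquad 1/C_{12t}=K+1+k_t.$$

We will choose $|b_t|\le2$ and $|k_t|\le K$, so A1 holds. Substitution gives

$$\begin{aligned}d_t&=(K+2)x_{11}+(K+2+k_t)x_{12}+(K+3)x_{21}+x_{22},\\ v_{1t}-v_{2t}&=3x_{11}+(3+2b_t)x_{12}-3x_{21}-3x_{22}.\end{aligned}$$

On $\mathcal X$, the second expression equals $2b_tx_{12}$. Local execution, $x_{11}=x_{22}=1$, is therefore always feasible, so A2 holds. Let $y_t$ be the coordinate $x_{12}$ of $x_t$. Comparing with local execution gives $\mathcal R_T\ge\sum_{t\le T}k_ty_t$.

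Define

$$\mu_t=\lambda_t^{(1,2)}-\lambda_t^{(2,1)},\qquad B_t=\sum_{\tau\le t}2b_\tau y_{\tau+1},\qquad D_t=\sum_{\tau\le t}(k_\tau+2b_\tau\mu_\tau).$$

The coefficient of $x_{11}$ in $\ell_t$ is $K+2+3\mu_t$, and that of $x_{12}$ is larger by $k_t+2b_t\mu_t$. Hence, (3) gives

$$\mu_{t+1}=\delta_tB_t,\qquad y_{t+1}=\frac1{1+\exp(2D_t/\sigma_{1:t})},\qquad h_t\ge\mu_t^2\ \text{ if }\mu_t\ge0.\tag{9}$$

*2) The Input:* We concatenate infinitely many blocks. Suppose that $t_1$ slots have passed and $B_{t_1}=D_{t_1}=0$, as is the case initially. Choose an integer $m\ge2$ with $m^2\ge t_1$. The next block has three stages.

- Stage 1 has $2m^4$ slots, with $b_t=2,-2,2,-2,\dots$ and $k_t=-2b_t\mu_t$.
- Stage 2 has $m^4$ slots with $b_t=1/m$, followed by $m^4$ slots with $b_t=-1/m$. Again, $k_t=-2b_t\mu_t$.
- Stage 3 has $b_t=0$. It has $m^3$ slots with $k_t=1$, followed by $m^3$ slots with $k_t=-1$.

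OTA is deterministic and $\mu_t$ depends only on earlier slots, so this defines one fixed input sequence.

During Stages 1 and 2, $D_t=0$ and $y_t=y_{t+1}=1/2$. In each of these slots, $B_t$ changes by $b_t$ and $S_t$ grows by $2b_t^2$. It follows that $B_t\ge0$ throughout, that $S_t\le8t$, and that the block ends with $B_t=D_t=0$.

From the last slot of Stage 1 through Stage 2, we have $t\le5m^4$ and $16m^4\le S_t\le40m^4$. Since $\theta\le1/2$, in this range

$$\delta_t=\frac{\delta}{\sqrt{S_t}}\in\Big[\frac{\delta}{7m^2},\frac{\delta}{4m^2}\Big].\tag{10}$$

In Stage 1, $B_{t-1}\in\{0,2\}$, so $|k_t|\le8\delta$. In Stage 2, $B_{t-1}\le m^3$, so $|k_t|\le\delta/2$. Thus, $|k_t|\le K$ as required.

*3) The Regret:* Let $T\le6m^4$ be the last slot of the first half of Stage 3. We bound the contributions to $\sum_{t\le T}k_ty_t$.

The earlier blocks contribute at least $-Km^2$. Stage 1 contributes a nonnegative amount, because $\mu_t=0$ whenever $b_t=2$.

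Stage 2 contributes $-\sum\delta_{t-1}B_{t-1}b_t$. Over this stage,

$$\sum B_{t-1}b_t=\tfrac12\sum\big(B_t^2-B_{t-1}^2-b_t^2\big)\le0,\qquad \sum|B_{t-1}b_t|\le2m^6.$$

Also, $S_t$ grows by only $4m^2$, so by (10), $\delta_t$ varies by at most $\delta/(32m^4)$. The contribution is therefore at least $-\delta m^2/16$.

In at least $m^4$ slots of Stage 2, $B_{t-1}\ge m^3/2$ and hence $\mu_t\ge\delta m/14$. By (9), $\sigma_{1:t}\ge\sigma\delta m^3/14$ from the end of Stage 2 onward. In the first half of Stage 3, $0\le D_{t-1}\le m^3$, so $y_t\ge1/(1+e^{28/(\sigma\delta)})$. Altogether,

$$\mathcal R_T\ge\frac{m^3}{1+e^{28/(\sigma\delta)}}-(K+\delta)m^2.$$

Since $m\to\infty$ along the blocks and $T\le6m^4$, the claim follows. ∎

### C. The Dependence on $h_1$

Under A1 and A2 alone, the constant in Theorem 1(a) cannot be independent of $h_1$. Fix $T$ and use the two-node set $\mathcal X$, with uniform $x_1$ and $\lambda_1=0$. For $t\le T$, take the utility $f_t=-(-2)^{t-T}x_{12}$ and the single constraint $g_t=(-1)^{t-T}(x_{12}-1/2)$. Then $h_1=4^{1-T}$.

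As long as the multiplier has been zero, the formula for $y_{t+1}$ in (9) holds with $D_t=\sum_{\tau\le t}(-2)^{\tau-T}$. Here, $(-1)^{t-T}D_t\ge2^{t-T-1}$ and $\sigma_{1:t}\le2^{t-T+1}\sigma$. Therefore,

$$g_{t+1}(x_{t+1})=-g_t(z_t)\ge\tfrac12\tanh\big(1/(4\sigma)\big).$$

By induction, the multiplier stays zero, and $\mathcal V_T\ge\frac{T-1}2\tanh(1/(4\sigma))$.
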